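# Pólya-type criteria for generic Birkhoff interpolation with some available derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study polynomial interpolation in $n$ variables when every point carries its own list of function values and partial derivatives, as in optimization models built from only some derivatives. Pólya's counting condition is necessary for such data to be poised. At generic points it is also sufficient in one variable, but not in several. We prove that it is sufficient at generic points in several variables once its inequalities hold with an additive margin. The margin depends only on $n$ and the highest derivative order, and not on the degree $d$ of the model. The number of conditions equals the number of coefficients, and the lists may have arbitrary gaps. For data consisting of values and first derivatives, and $d\ge\max\{7n,1000\}$, we remove the margin and obtain an exact formula for the generic rank. For quadratic models with at most $s$ first derivatives per point and at least $2s(n+1)$ values, we give an explicit sufficient margin that is linear in $s$. An example shows that, in general, the margin cannot be removed once second derivatives are allowed.

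**Keywords.** Birkhoff interpolation, poisedness, Pólya condition, derivative-free optimization

**MSC codes.** 41A05, 41A63, 14N05, 90C56

## 1 Introduction

We consider the problem of finding a polynomial $g$ of degree at most $d$ in $n$ variables such that

$$\partial^\alpha g(\mathbf y^i)=\partial^\alpha f(\mathbf y^i)\qquad\text{for all }\alpha\in S_i,\quad i=1,\dots,m. \tag{1}$$

The set $S_i$ lists the derivatives of $f$ that are evaluated at $\mathbf y^i$. It may change from point to point, and it may contain a derivative without containing those of lower order. The data are *poised* if (1) has exactly one solution for every $f$.

Larson, Menickelly, and Toler [8] build the quadratic models of a trust-region method in this way. They are motivated by simulations, such as those in stellarator design, that supply some partial derivatives and not others. Their error bounds start from poised data. Their completion algorithm selects each derivative during an elimination, and they show that fixing the derivatives in advance can make it fail. This raises the basic question of the subject: which lists $S_1,\dots,S_m$ are poised for some, and hence almost all, choices of points?

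A counting argument gives the necessary Pólya condition. In one variable this condition is also sufficient [7]. In several variables it is not, and the monograph of Lorentz [9] treats many special families.

The strongest general results that we know concern Hermite data. Alexander and Hirschowitz determined the rank when the value and the full gradient are given at every point [2]. They also proved that full jets of bounded order have maximal rank in large degree [3]. Brambilla and Ottaviani treated a value together with derivatives in generic directions, chosen independently at each point [6]. In these theorems the conditions at a point define an ideal, and no direction is preferred. In (1), all points share the same coordinate directions, and function values may be missing.

We prove the following statements, all for generic points.

1. For every $n$ and $d$, the Pólya inequalities predict the rank to within $R^2$, where $R$ is the number of distinct derivatives used (Theorem 3).
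2. For derivatives of order at most $r$, the Pólya inequalities with an additive margin $C(n,r)$ imply poisedness (Theorem 10). This is the main result. It extends the characteristic-zero, projective-space case of [3] to arbitrary Birkhoff data (Corollary 11).
3. For values and first derivatives, and $d\ge\max\{7n,1000\}$, the Pólya inequalities give the rank exactly (Theorem 12). Poisedness then depends only on how often each derivative is used, and not on how the derivatives are grouped into points.
4. For quadratics with at most $s$ first derivatives per point and at least $2s(n+1)$ values, a margin of $s-1$ per omitted variable suffices (Theorem 13).

The first statement adapts the stationarity argument of Ådlandsvik [1], Nenashev [10], and Blomenhofer and Casarotti [4, 5]. That argument leaves a bounded error. To remove the error, we show that a cluster of points can be merged in two ways that differ in exactly one condition. Merging nodes is a classical technique [9]. Our contribution is to construct these pairs and to combine many of them through Rado's theorem on independent representatives.

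Section 2 fixes notation, and Section 3 gives background. Section 4 develops the construction, and Section 5 proves the poisedness criteria. Section 6 gives examples, and Section 7 concludes.

## 2 Notation

Multi-indices are elements of $\mathbb N^n$, where $0\in\mathbb N$. The unit vectors are $\mathbf e_j$, and $\alpha\le\beta$ is meant entrywise. A set $B$ is a *lower set* if $\alpha\le\beta\in B$ implies $\alpha\in B$. A *$j$-line* is a set $\gamma+\mathbb N\mathbf e_j$ with $\gamma_j=0$.

We write $T_d=\{\alpha:|\alpha|\le d\}$ and $N=|T_d|$. The space of real polynomials of degree at most $d$ is $\mathcal P^d$. For $J\subseteq[n]=\{1,\dots,n\}$, the notations $T_d(J)$ and $\mathcal P^d(J)$ restrict to the variables in $J$. The word *space* always means a finite-dimensional space of polynomials.

We list multi-indices by increasing $|\alpha|$. Ties are broken by $\alpha_2$, then by $\alpha_3$, and so on, with smaller entries first. This ordering is preserved by adding a fixed multi-index.

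A property holds *generically* if it holds outside the zero set of a nonzero polynomial. A matrix with polynomial entries attains its largest rank generically.

## 3 Background

### 3.1 Birkhoff Schemes

A *pattern* is a finite set of multi-indices. A *scheme* is a list $\Sigma=(S_1,\dots,S_m)$ of patterns. We write

$$|\Sigma|=\sum_i|S_i|,\qquad \Sigma(B)=\sum_i|S_i\cap B|.$$

At points $Y=(\mathbf y^1,\dots,\mathbf y^m)$, the *conditions* of $\Sigma$ are the functionals $g\mapsto\partial^\alpha g(\mathbf y^i)$ with $\alpha\in S_i$. Their common kernel in a space $E$ is $W_E(\Sigma,Y)$, and its generic dimension is $\nu_E(\Sigma)$. We omit the subscript when $E=\mathcal P^d$.

The scheme is *determining* on $E$ if $\nu_E(\Sigma)=0$. It is *independent* on $E$ if its conditions are generically linearly independent there. It is *poised* on $E$ if both hold. Thus poisedness of a scheme always refers to generic points.

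### 3.2 Assumptions

If $B\subseteq T_d$ is a lower set and $\alpha\notin B$, then $\partial^\alpha$ annihilates every monomial with exponent in $B$. Hence

$$\nu(\Sigma)\ge\delta(\Sigma):=\max\{|B|-\Sigma(B): B\subseteq T_d\text{ a lower set}\}. \tag{2}$$

The empty set is allowed, so $\delta(\Sigma)\ge0$. The *Pólya condition* is $\delta(\Sigma)=0$. Our main theorem assumes the following stronger form.

**Assumption 1** (Pólya condition with margin $C$). We have $|\Sigma|=N$, and every nonempty lower set $B\subseteq T_d$ satisfies

$$\Sigma(B)\ge\min\{N,\ |B|+C\}.$$

We will often use a simple bound. If a lower set $B\subseteq T_d$ omits some $\alpha\in T_\rho$, then it omits $\alpha+T_{d-\rho}$, and therefore

$$|B|\le N-|T_{d-\rho}|. \tag{3}$$

### 3.3 Linear Algebra Concerns

For a space $F$, let $\operatorname{rk}_F(S)$ be the rank on $F$ of the conditions of the pattern $S$ at a generic point. Put $\operatorname{rk}_F(\Sigma)=\sum_i\operatorname{rk}_F(S_i)$. The next lemma is the standard generalized Wronskian argument.

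**Lemma 1.** For every subspace $F\subseteq\mathcal P^d$ there is a lower set $B(F)\subseteq T_d$ such that $|B(F)|=\dim F$ and $\operatorname{rk}_F(S)\ge|S\cap B(F)|$ for every pattern $S$.

*Proof.* Let $\mathbf g$ be a row vector whose entries form a basis of $F$. Over the field of rational functions, the rows $\partial^\alpha\mathbf g$ have rank $\dim F$, because Taylor coefficients determine a polynomial. Let $B(F)$ consist of those $\alpha$ whose row is not a combination of earlier rows. The rows indexed by $B(F)$ form a basis, which gives both numerical claims.

If the row of $\alpha$ is a combination of earlier rows, differentiating the relation shows the same for $\alpha+\mathbf e_j$. Hence $B(F)$ is a lower set. It lies in $T_d$ because rows with $|\alpha|>d$ vanish. ∎

We also use Rado's theorem [11]. It states that finite sets of vectors $X_1,\dots,X_t$ have linearly independent representatives if and only if, for each $l$, the union of any $l$ of them spans a space of dimension at least $l$.

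## 4 Description of the Construction

### 4.1 Stationary Schemes

Fix a space $E$ and a finite set $A$ that contains every pattern under discussion. Put $R=|A|$ and $\kappa=R^2+1$. We call a space $F$ *deficient* if $\operatorname{rk}_F(A)<R$. Every subspace of a deficient space is deficient.

Consider the derivatives that the kernel can take at one more point $\mathbf z$:

$$H(Y,\mathbf z)=\{(\partial^\alpha g(\mathbf z))_{\alpha\in A}: g\in W_E(\Sigma,Y)\}.$$

This subspace has a generic dimension $\eta(\Sigma)\in\{0,\dots,R\}$, and it defines a rational map from $(Y,\mathbf z)$ to a Grassmannian. Adding a point can only shrink $H$. If doing so leaves $\eta$ unchanged, then it generically leaves $H$ unchanged.

We call $\Sigma$ *stationary* if this rational map does not depend on $Y$. We then write it as $H(\mathbf z)$ and define

$$F_\Sigma=\{g\in E:(\partial^\alpha g(\mathbf z))_{\alpha\in A}\in H(\mathbf z)\text{ for generic }\mathbf z\}.$$

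This space contains $W_E(\Sigma,Y)$ for generic $Y$. Its derivatives at a generic $\mathbf z$ therefore fill $H(\mathbf z)$, and so $\operatorname{rk}_{F_\Sigma}(A)=\eta(\Sigma)$.

**Lemma 2.** For every scheme $\Sigma$ there is a subspace $F\subseteq E$ that contains $W_E(\Sigma,Y)$ for generic $Y$ and satisfies

$$\dim F\ge\nu_E(\Sigma)+\operatorname{rk}_F(\Sigma)-R^2.$$

*Proof.* As long as deleting some point increases $\eta$, delete it. This stops after at most $R$ deletions, with a scheme $\Sigma'$. Deleting any one further point leaves $H$ unchanged. Hence $H$ depends on none of the points, and $\Sigma'$ is stationary. Let $F=F_{\Sigma'}$.

Take generic points and fix one of them, $\mathbf y^i$. The kernel of the conditions at the other points has the same function $H(\mathbf z)$. It therefore lies in $F$, and its derivatives at $\mathbf y^i$ fill $H(\mathbf y^i)$. So the conditions at $\mathbf y^i$ have rank $\operatorname{rk}_F(S_i)$ on this kernel.

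This holds for every $i$, so the ranks of the individual points add:

$$\dim F=\nu_E(\Sigma')+\operatorname{rk}_F(\Sigma').$$

Finally, the kernel of $\Sigma'$ contains that of $\Sigma$, and the deleted points carry at most $R^2$ conditions. ∎

**Theorem 3.** If all patterns of $\Sigma$ lie in a set of $R$ multi-indices, then for every $n$ and $d$,

$$\delta(\Sigma)\le\nu(\Sigma)\le\delta(\Sigma)+R^2.$$

*Proof.* The lower bound is (2). For the upper bound, take $F$ from Lemma 2 and $B=B(F)$. Then $\nu(\Sigma)\le|B|-\Sigma(B)+R^2$. ∎

The next lemma gives exact ranks when the number of conditions is not too close to $\dim E$.

**Lemma 4.** Suppose that $\Sigma$ is determining on every deficient subspace of $E$.

1. If $|\Sigma|\ge\dim E+\kappa$, then $\Sigma$ is determining on $E$.
2. If $|\Sigma|\le\dim E-\kappa$, then $\Sigma$ is independent on $E$.

The hypothesis holds whenever $\operatorname{rk}_F(\Sigma)\ge\dim F+R^2$ for every nonzero deficient $F\subseteq E$.

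*Proof.* For part 1, take $F$ from Lemma 2. If $F$ is deficient, then the generic kernel, which lies in $F$, is zero. Otherwise $\operatorname{rk}_F(\Sigma)=|\Sigma|$, and the inequality of Lemma 2 is impossible.

For part 2, add copies of patterns of $\Sigma$ as long as some copy decreases $\eta$. After at most $R$ additions we obtain a scheme $\Sigma^+$ with $|\Sigma^+|<\dim E$. Its kernel is therefore nonzero.

Adding a new point $\mathbf y'$ with the same pattern as $\mathbf y^i$ leaves $H$ unchanged. The enlarged scheme is symmetric in $\mathbf y'$ and $\mathbf y^i$, so replacing $\mathbf y^i$ by $\mathbf y'$ also leaves $H$ unchanged. Thus $\Sigma^+$ is stationary.

The space $F_{\Sigma^+}$ contains the nonzero generic kernel, so by hypothesis it is not deficient. Hence $\eta(\Sigma^+)=R$, and the same holds for every sublist. Each point of $\Sigma$ therefore imposes independent conditions on the kernel of the preceding points.

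For the last assertion, apply Lemma 2 with a deficient subspace in place of $E$. The resulting $F$ is zero or deficient. In either case the generic kernel is zero. ∎

### 4.2 Merging Points

We say that a scheme $\Theta$ *reduces to* a pattern $G$ of the same size if $\Theta$ is poised on every space on which the one-point scheme $(G)$ is poised. In verifying this, we may translate the space and assume that $G$ is poised at the origin.

A poised scheme that contains $G$ remains poised when $G$ is replaced by $\Theta$. To see this, apply the definition to the kernel of the remaining conditions. In particular, reductions can be composed.

A *switch* for $\Theta$ is a pair of distinct patterns $G\cup\{\beta\}$ and $G\cup\{\beta'\}$, with $\beta,\beta'\notin G$, such that $\Theta$ reduces to both.

Given patterns $G$ and $S$, with $G$ possibly empty, we call a set $X$ of $|S|$ multi-indices *admissible* if

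$$X\cap G=\emptyset\qquad\text{and}\qquad\det\left[\binom a\alpha\right]_{a\in X,\ \alpha\in S}\ne0,$$

where $\binom a\alpha=\prod_j\binom{a_j}{\alpha_j}$. We write $\sum X$ for the sum of the elements of $X$.

**Lemma 5.** If $X$ is admissible and no other admissible set has the same sum, then $(G,S)$ reduces to $G\cup X$.

*Proof.* Suppose that $G\cup X$ is poised on $F$ at the origin. The kernel of $G$ at the origin has a basis

$$g_l=\sum_{a\notin G}c_{al}\mathbf x^a,\qquad l=1,\dots,|S|,$$

with $\det[c_{al}]_{a\in X}\ne0$. By the Cauchy–Binet formula,

$$\det\left[\frac{\partial^\alpha g_l(\mathbf y)}{\alpha!}\right]=\sum_{X'\text{ admissible}}\det\left[\binom a\alpha\right]_{a\in X'}\det[c_{al}]_{a\in X'}\ \mathbf y^{\sum X'-\sum S}.$$

The term of $X$ is nonzero and cannot cancel. Hence $S$ is poised on that kernel. ∎

Some term of the determinant of an admissible set is nonzero. The set can therefore be written as $\{a(\alpha):\alpha\in S\}$ with $a(\alpha)\ge\alpha$. We use two consequences.

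- **(M1)** If $\sum X$ and $\sum S$ agree outside coordinate $j$, then each $a(\alpha)$ lies on the $j$-line through $\alpha$.
- **(M2)** If $\sum X$ and $\sum S+\mathbf e_1$ agree outside coordinate $2$, then each $a(\alpha)$ lies on the $2$-line through $\alpha$, with exactly one exception. The exception lies on the $2$-line through $\alpha+\mathbf e_1$.

For lower sets $G$ and $S$, their *stack in direction $j$* is the lower set whose size on each $j$-line is the sum of their sizes on that line.

**Lemma 6.** Two lower sets reduce to their stack in any direction.

*Proof.* Let $X$ be the part of the stack outside $G$. Group the rows and columns of $[\binom a\alpha]$ by $j$-lines. The matrix is block triangular. Its diagonal blocks have the form $[\binom{u+i}{l}]_{0\le i,l<h}$, and each has determinant $1$. Thus $X$ is admissible.

By (M1), an admissible set with the same sum has the same size as $X$ on every $j$-line. Among such sets outside $G$, only $X$ minimizes the sum of the $j$th coordinates. Lemma 5 applies. ∎

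**Lemma 7.** Let $n\ge2$, and let $S$ be any pattern containing $0$. Then some scheme consisting of copies of $S$ has a switch.

*Proof.* We first reduce copies of $S$ to a nearly triangular lower set, and then construct a switch for that set.

**Step 1.** Let $s=|S|$, and choose $r$ with $S\subseteq T_r$. We apply Section 4.1 with $A=S$, so that $\kappa=s^2+1$. For a large integer $p$, let $b=\binom{p+n-1}{n-1}$ be the number of multi-indices of order $p$. Then $|T_{p-1}|=pb/n$. Since $b\to\infty$, we can choose $t$ with

$$|T_{p-1}|+1+\kappa\le ts\le|T_p|-n-\kappa.$$

Let $\Theta$ consist of $t$ copies of $S$.

A nonzero deficient $F\subseteq\mathcal P^p$ has dimension at most $rb$, by Lemma 1 and (3). Since $0\in S$, for large $p$ we have

$$\operatorname{rk}_F(\Theta)\ge t\ge\frac{pb}{ns}\ge rb+s^2.$$

Lemma 4 therefore applies to every subspace of $\mathcal P^p$. It shows that $\Theta$ is determining on the span of the first $|T_{p-1}|+1$ monomials and independent on the span of the first $|T_p|-n$.

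Fix points at which both statements hold. Form the matrix of the conditions, with one column per monomial. Let $B$ index the columns that are not combinations of earlier columns.

Among multi-indices of order $p$, the first is $p\mathbf e_1$ and the last $n$ are those with $\alpha_2\ge p-1$. Consequently

$$T_{p-1}\cup\{p\mathbf e_1\}\subseteq B\subseteq T_p,\qquad p\mathbf e_2\notin B,\qquad\mathbf e_1+(p-1)\mathbf e_2\notin B. \tag{4}$$

In particular, $B$ is a lower set.

We claim that $\Theta$ reduces to $B$. Let $B$ be poised at the origin on $F\subseteq\mathcal P^D$, with $D\ge p$. Choose an integer vector $\mathbf w$ such that $\mathbf w\cdot a$ strictly increases along our ordering of $T_D$. Multiply the $j$th coordinate of every fixed point by $\tau^{w_j}$.

Expand the determinant of $\Theta$ on $F$ by the Cauchy–Binet formula. Up to a common power of $\tau$, a column basis $X$ contributes a multiple of $\tau^{\mathbf w\cdot\sum X}$. The greedy basis $B$ is the unique basis of least weight, and its coefficient is nonzero. This proves the claim.

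**Step 2.** Put $L=p+1$. Stack $L$ copies of $B$ in direction $1$, and then stack $L$ copies of the result in direction $2$. This gives

$$G=\{a:(\lfloor a_1/L\rfloor,\lfloor a_2/L\rfloor,a_3,\dots,a_n)\in B\}.$$

Let $h(\gamma)$ and $u(\gamma)$ be the sizes of $B$ and $G$ on the $2$-line starting at $\gamma$. By (4), $h(0)=p$, $h(\mathbf e_1)=p-1$, and $h(p\mathbf e_1)=1$. It follows that

$$u(\gamma+\mathbf e_1)=u(\gamma)\ \text{ if }\gamma_1<p,\qquad u(p\mathbf e_1)=Lp,\qquad u(L\mathbf e_1)=L(p-1).$$

Let $G\cup X$ be the stack of $G$ and $B$ in direction $2$. The set $X$ contains $\beta=p\mathbf e_1+Lp\,\mathbf e_2$. Form $X'$ by replacing $\beta$ with $\beta'=L\mathbf e_1+L(p-1)\mathbf e_2$.

The set $X'$ is admissible for $(G,B)$. Indeed, the column $\alpha=p\mathbf e_1$ of its matrix is nonzero only in row $\beta'$. The complementary minor is the determinant in Lemma 6 for the lower set $B\setminus\{p\mathbf e_1\}$.

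Now consider an admissible set with the same sum as $X'$. By (M2), its sizes on the $2$-lines are those of $X$, except that one element has moved from a line $\gamma$ to the line $\gamma+\mathbf e_1$. Relative to $X$, the least possible change in the sum of second coordinates is

$$u(\gamma+\mathbf e_1)+h(\gamma+\mathbf e_1)-u(\gamma)-h(\gamma)+1.$$

If $\gamma\ne p\mathbf e_1$, then $\gamma_1<p$, and this quantity is at least $1-p>-L$. If $\gamma=p\mathbf e_1$, it equals $-L$, and only $X'$ attains it. The required change is $-L$, so the set is $X'$.

By Lemmas 5 and 6, $(G,B)$ reduces to both $G\cup X$ and $G\cup X'$. Composing the reductions gives the switch. ∎

First-order patterns have much smaller switches, even without a function value.

**Lemma 8.** Let $n\ge2$, and let $S\subseteq T_1$ be nonempty. Then one or three copies of $S$ have a switch. Its patterns lie in a set $A$ with $T_1\subseteq A\subseteq T_3$ and $|A|=3n+4$.

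*Proof.* Relabel the variables so that the derivatives in $S$ are $\mathbf e_1,\dots,\mathbf e_k$. Take

$$A=T_1\cup\{\mathbf e_j+\mathbf e_1,\ \mathbf e_j+\mathbf e_2:j\in[n]\}\cup\{3\mathbf e_1,\ 3\mathbf e_2,\ \mathbf e_1+2\mathbf e_2,\ 2\mathbf e_1+\mathbf e_2\}.$$

Every pattern reduces to itself. By Lemma 5 with $G=\emptyset$, a pattern $\{\alpha\}$ also reduces to $\{\alpha+\mathbf e_1\}$, and $\{0,\mathbf e_1\}$ also reduces to $\{0,2\mathbf e_1\}$. This settles $k\le1$.

Let $k\ge2$. Below, elements in square brackets are included only if $0\in S$. The determinant condition for admissibility says that the first $k$ coordinates of the elements are linearly independent if $0\notin S$, and affinely independent if $0\in S$. All sets added below have this property.

By (M1) and Lemma 5, $(S,S)$ reduces to

$$G=S\cup\{\mathbf e_j+\mathbf e_1:j\le k\}\cup\{[3\mathbf e_1]\},$$

since we have added the lowest possible elements on each $1$-line. In the same way, using $2$-lines, $(G,S)$ reduces to $G\cup X$, where

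$$X=\{2\mathbf e_2,\ [3\mathbf e_2],\ \mathbf e_1+2\mathbf e_2\}\cup\{\mathbf e_j+\mathbf e_2:3\le j\le k\}.$$

Form $X'$ by replacing $\mathbf e_1+2\mathbf e_2$ with $2\mathbf e_1+\mathbf e_2$. This lowers the sum of second coordinates by $1$.

By (M2), an admissible set with the same sum as $X'$ moves one element to an adjacent $2$-line. A move from the line $0$, or from a line $\mathbf e_j$ with $j\ge3$, cannot lower the sum of second coordinates. A move from the line $\mathbf e_1$ lowers it by at most $1$, with equality only for $X'$. Hence $(G,S)$ also reduces to $G\cup X'$. ∎

### 4.3 Combining Switches

**Proposition 9.** Let $A$ be a finite set of multi-indices, $\kappa=|A|^2+1$, and $t=3\kappa$. Let $\Sigma$ be the concatenation of schemes $\Sigma_0,\Theta_1,\dots,\Theta_t$, with $|\Sigma|=\dim E$. Suppose that:

- each $\Theta_l$ has a switch;
- these switches and the patterns of $\Sigma_0$ lie in $A$;
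- $\Sigma_0$ is determining on every deficient subspace of $E$.

Then $\Sigma$ is poised on $E$.

*Proof.* Write the switches as $G_l\cup\{\beta_l\}$ and $G_l\cup\{\beta_l'\}$, and put $M=\dim E$. For $I\subseteq[t]$, let $\Sigma_I$ consist of $\Sigma_0$, the patterns $G_l\cup\{\beta_l,\beta_l'\}$ for $l\in I$, and the patterns $G_l$ for $l\notin I$. Then

$$|\Sigma_I|=M-t+2|I|.$$

By Lemma 4, the generic rank of $\Sigma_I$ is $M-t+2|I|$ when $|I|\le\kappa$, and it is $M$ when $|I|\ge2\kappa$. Between these values it is at least $M-\kappa$, by monotonicity. In every case it is at least $M-t+|I|$.

Fix points at which all these ranks are attained. Work in the dual of $E$, modulo the $M-t$ independent conditions of $\Sigma_\emptyset$. The pairs of conditions $\{\beta_l,\beta_l'\}$ satisfy the hypothesis of Rado's theorem. We can therefore choose one pattern from each switch and obtain a poised scheme. Replacing each chosen pattern by $\Theta_l$ preserves poisedness. ∎

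## 5 Poisedness Analysis

### 5.1 Derivatives of Any Order

**Theorem 10.** For every $n\ge2$ and $r\ge1$ there is a constant $C=C(n,r)$ with the following property. For every degree $d$, every scheme whose patterns lie in $T_r$ and which satisfies Assumption 1 with margin $C$ is poised on $\mathcal P^d$.

*Proof.* For each $S\subseteq T_r$ containing $0$, fix a switch from Lemma 7, and let $t_S$ be the number of copies of $S$ that it uses. Choose $\rho\ge r$ such that all these switches lie in $A=T_\rho$. With $R=|A|$ and $\kappa=R^2+1$, put

$$t=3\kappa\max_S t_S,\qquad K=t|T_r|+R^2,\qquad C=\max\{2^{|T_r|}t,\ |T_{\rho+K}|\}.$$

Note that $C\ge K$.

Let $\Sigma$ satisfy the hypotheses. If all its conditions are values, it is poised, since a generic evaluation is nonzero on any nonzero space.

Otherwise, Assumption 1 with $B=\{0\}$ shows that more than $C$ points carry a value. Hence $d>\rho+K$, and some pattern $S$ containing $0$ occurs at least $t$ times. Form $3\kappa$ groups of $t_S$ copies of $S$, and let $\Sigma_0$ consist of the remaining points.

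Let $F\subseteq\mathcal P^d$ be nonzero and deficient. Then $B=B(F)$ is nonempty and omits an element of $T_\rho$. By (3), $N\ge|B|+K$. Assumption 1 therefore gives $\Sigma(B)\ge|B|+K$, and so

$$\operatorname{rk}_F(\Sigma_0)\ge\Sigma(B)-t|T_r|\ge\dim F+R^2.$$

The last assertion of Lemma 4 and Proposition 9 complete the proof. ∎

**Corollary 11.** Let $n\ge2$, and let all patterns of $\Sigma$ lie in $T_r$.

1. If $|\Sigma|=N$ and at least $N-|T_{d-r}|+C(n,r)$ conditions are values, then $\Sigma$ is poised on $\mathcal P^d$.
2. There is a $d_0(n,r)$ such that, if $d\ge d_0$ and every point carries a value, then $\Sigma$ has generic rank $\min\{N,|\Sigma|\}$ on $\mathcal P^d$.

*Proof.* A lower set $B$ with $\Sigma(B)<N$ omits an element of $T_r$. Thus (3) verifies Assumption 1, which proves part 1.

For part 2, add value points or delete conditions until the size is $N$, keeping a value at every remaining point. There are then at least $N/|T_r|$ values. This number grows like $d^n$, whereas $N-|T_{d-r}|=O(d^{n-1})$. Part 1 applies for large $d$. ∎

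The count in part 1 is sharp up to the constant $C$. If every other condition is $\partial_{x_1}^r$, then (2) requires $N-|T_{d-r}|$ values.

Part 2 applies to any available set $A$ containing $0$, whatever its gaps. In sufficiently large degree, evaluating all of $A$ at $\lceil N/|A|\rceil$ generic points determines the model, and fewer points never do. Taking patterns $T_{r_i}$ gives the theorem of [3] for projective space in characteristic zero.

### 5.2 Values and First Derivatives

Let $c_0$ be the number of value conditions, and let $c_l$ be the number of conditions $\partial_{x_l}$. Put

$$c(J)=c_0+\sum_{l\in J}c_l,\qquad N_j=\binom{j+d}{d}.$$

**Theorem 12.** Let $d\ge\max\{7n,1000\}$. Every scheme $\Sigma$ whose patterns lie in $T_1$ satisfies

$$\nu(\Sigma)=\max\Big\{0,\ \max_{J\subseteq[n]}\big(N_{|J|}-c(J)\big)\Big\}.$$

In particular, a scheme of size $N$ is poised if and only if $c(J)\ge N_{|J|}$ for every $J\subseteq[n]$.

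*Proof.* A nonempty lower set $B$ lies in $T_d(J)$, where $J=\{l:\mathbf e_l\in B\}$, and it has $\Sigma(B)=c(J)$. Hence the right-hand side equals $\delta(\Sigma)$.

Adding $\delta(\Sigma)$ value points makes $\delta$ zero and lowers $\nu$ by at most $\delta(\Sigma)$. In view of (2), it suffices to prove that a scheme with $\delta(\Sigma)=0$ is determining. We use induction on $n$.

By Hall's marriage theorem, we can match the exponents $a\in T_d$ to distinct conditions whose multi-indices satisfy $\alpha\le a$. Keeping only the matched conditions preserves $\delta=0$. We may therefore assume that $|\Sigma|=N$.

The case $n=0$ is trivial. For $n=1$, a scheme of size $d+1$ that satisfies the Pólya condition is poised at generic points [7]. Let $n\ge2$.

**Constants.** Put $R=3n+4$, $\kappa=R^2+1$, and $K=9\kappa(n+1)+R^2$. Then $K\le105(n+1)^3$. We claim that

$$|T_{d-3}|\ge420\cdot2^n(n+1)^5\ge2^{n+2}(n+1)^2K. \tag{5}$$

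In two variables, the first inequality follows from $\binom{999}{2}>408240$. Passing from $l-1$ to $l$ variables, for $3\le l\le n$, multiplies its left side by at least $d/l$ and its right side by $2(1+1/l)^5$. The first factor is at least $10$ when $l\le100$ and at least $7$ otherwise, so it exceeds the second.

Also, $d\ge7n$ gives $N_{j+1}\ge8N_j$ for $j<n$.

**Choice of the switches.** Call a proper subset $J\subsetneq[n]$ *scarce* if $c(J)<N_{|J|}+K$. If there is no scarce set, call every point *free*. Otherwise choose a scarce set $J$ of largest size $j$, and put

$$J^*=J\cup\{l\in[n]:c_l<N_j+K\}.$$

In this case, a point is *free* if it carries no value and no derivative with respect to a variable in $J^*$.

The points that are not free carry at most $(1+n-|J^*|)\,c(J^*)$ conditions. We show that this is at most $N/2$.

- If $N_j\le K$, then $c(J^*)\le2K(n+1)$, and the bound follows from (5).
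- If $N_j>K$, then $c(J)<2N_j$. Every $l\notin J$ satisfies $c_l\ge N_{j+1}-c(J)>6N_j$, so $J^*=J$. The bound follows from $2(1+n-j)N_j\le\frac12\,8^{n-j}N_j\le N/2$.

In particular, $J^*\ne[n]$ when it is defined.

There are at least $N/(2n+2)$ free points and at most $2^{n+1}$ patterns. By (5), some $9\kappa$ free points have the same nonempty pattern. Use them to form $3\kappa$ groups with the switch of Lemma 8, and take $A$ from that lemma. Let $\Sigma_0$ consist of the remaining points.

If $J^*$ is defined, no condition acting on $\mathcal P^d(J^*)$ has been removed. By induction, $\Sigma_0$ is determining on that space.

**Deficient subspaces.** Suppose that $\Sigma_0$ has a nonzero generic kernel on some deficient subspace. By Lemma 2, this kernel lies in a deficient space $F$ with $\operatorname{rk}_F(\Sigma_0)<\dim F+R^2$. Put $I=\{l:\mathbf e_l\in B(F)\}$. Restoring the removed points, we obtain

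$$c(I)\le\operatorname{rk}_F(\Sigma)<\dim F+K\le N_{|I|}+K. \tag{6}$$

The set $B(F)$ omits an element of $T_3$. By (3) and (5), $\dim F+K\le N$. Since $c([n])=N$, inequality (6) shows that $I$ is a proper subset and is scarce.

Hence $J^*$ is defined and $\operatorname{rk}_F(\Sigma)<N_j+K$. If $\partial_{x_l}$ does not annihilate $F$, then $\operatorname{rk}_F(\Sigma)\ge c_l$, and so $l\in J^*$. It follows that $F\subseteq\mathcal P^d(J^*)$. This contradicts the fact that $\Sigma_0$ is determining there.

Proposition 9 now shows that $\Sigma$ is poised. ∎

### 5.3 Quadratic Models

Theorem 10 needs a large degree in order to accommodate its margin. For the quadratic models of [8], a direct dimension count gives a criterion of the same form.

**Theorem 13.** Let $d=2$ and $s\ge1$. Let $\Sigma$ have size $N$ and patterns in $T_2$. Suppose that:

- each point carries at most $s$ first derivatives;
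- no second derivative is used twice;
- there are at least $2s(n+1)$ values;
- every $J\subseteq[n]$ satisfies
$$\Sigma(T_2(J))\ge|T_2(J)|+(s-1)(n-|J|). \tag{7}$$

Then $\Sigma$ is poised on $\mathcal P^2$.

*Proof.* Work over $\mathbb C$. Consider the pairs $([g],Y)$ in which $g$ is a nonzero quadratic, taken up to scaling, that is annihilated by all conditions at $Y$. It suffices to show that these pairs form a set of dimension less than $nm$. The real interpolation determinant is then a nonzero polynomial.

Let $V_i$ be the span of the unit vectors in $S_i$. For a given $g$, put

$$Z_i=\{\mathbf v\in V_i:\partial_{\mathbf v}g\equiv0\}.$$

The first-derivative conditions at point $i$ confine $\mathbf y^i$ to an affine subspace $L_i$. We may assume that all $L_i$ are nonempty. The codimension of $L_i$ is then $\dim V_i-\dim Z_i$.

Suppose first that $g$ vanishes identically on some $L_i$. Then $g$ is a sum of $s$ products of affine functions, so these $[g]$ form a set of dimension at most $2s(n+1)-1$. For each of them, the value conditions alone impose codimension $c_0\ge2s(n+1)$ on $Y$. These pairs have dimension less than $nm$.

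Otherwise, each value condition imposes one further codimension on $L_i$. Put $Z=\sum_iZ_i$, and choose $J$ with $Z\oplus\mathbb C^J=\mathbb C^n$. Since $Z_i\cap\mathbb C^J=0$, the permitted $Y$ have codimension at least $c(J)$.

The space $Z$ has a basis of $n-|J|$ vectors, each lying in some $V_i$. There are finitely many choices of $J$ and of these indices. For each choice, $Z$ depends on at most $(s-1)(n-|J|)$ parameters.

Given $Z$, the polynomial $g$ is determined by its restriction to $\mathbb C^J$. That restriction satisfies the $\Sigma(T_2(J))-c(J)$ independent second-derivative conditions in the variables $J$. The pairs therefore have dimension at most

$$(s-1)(n-|J|)+|T_2(J)|-\Sigma(T_2(J))-1+nm,$$

which is less than $nm$ by (7). ∎

## 6 Examples

### 6.1 The Margin Cannot Be Removed for Second Derivatives

Let $n=4$ and $d\ge2$. Give one point the pattern $T_1$ and another the pattern $\{0,\mathbf e_1,\mathbf e_2,\mathbf e_3\}$. Match these nine conditions to the nine monomials

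$$1,\ x_1,\ x_2,\ x_3,\ x_4\qquad\text{and}\qquad x_1x_4,\ x_1x_3,\ x_2x_4,\ x_2x_3,$$

in order.

Every other monomial of degree at most $d$ has degree at least two in $(x_1,x_2)$ or in $(x_3,x_4)$. For each such monomial, add a point carrying one second derivative, within one of these pairs of variables, that does not annihilate it. The scheme has size $N$, and the matching shows that it satisfies the Pólya condition.

Choose nonzero affine functions $\ell(x_1,x_2)$ and $\ell'(x_3,x_4)$ that vanish at the first two points. Their product is annihilated by every condition. The scheme is therefore singular for all points. Thus Theorem 12 does not extend to second derivatives, however large the degree.

### 6.2 Quadratic Examples

Let $n$ be even, and prescribe the value and gradient at $n/2+1$ points. Then $\delta=0$ for $d=2$. However, every quadratic form in affine functions that vanish at all these points lies in the kernel, so $\nu\ge\binom{n/2+1}{2}$. Hence the error $R^2$ in Theorem 3 has the right order, and Theorem 12 needs some restriction on the degree.

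Next let $s\ge3$, and let $n$ be large. Prescribe $\partial_{x_1},\dots,\partial_{x_s}$ at $n+3-s$ points, and add value points until the size is $N$. For $i=n-|J|$, we have

$$\Sigma(T_2(J))-|T_2(J)|\ge i(n+1)-\binom i2-\min\{i,s\}(n+3-s)\ge\frac{s-3}{2}\,i.$$

The last inequality is immediate for $i\le s$. For $s\le i\le n$, it follows by concavity from the cases $i=s$ and $i=n$.

The differences of the first $n+3-s$ points generically span a space that meets $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_s)$ in dimension at least two. Take independent vectors $\mathbf u=\sum a_l\mathbf y^l$ and $\mathbf v=\sum b_l\mathbf y^l$ in this intersection, with $\sum a_l=\sum b_l=0$. For every quadratic $g$, symmetry of the Hessian gives

$$\sum_l(a_l\mathbf v-b_l\mathbf u)\cdot\nabla g(\mathbf y^l)=0.$$

This is a nontrivial relation among the conditions. Hence $s-1$ in Theorem 13 cannot be replaced by $(s-3)/2$.

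## 7 Conclusions

For derivatives of bounded order, the Pólya inequalities with a margin independent of the degree guarantee poisedness at generic points. For values and first derivatives in degree at least $\max\{7n,1000\}$, they determine the generic rank exactly. These results, together with the quadratic criterion, allow a derivative pattern to be certified before any points are chosen.

Two questions remain open. First, our constants are large, and we do not know whether Theorem 12 holds for all $d\ge5$, as the theorem of [2] does. Second, we prove that the interpolation matrix is invertible but do not bound its inverse. Such a bound would turn these criteria into explicit accuracy constants for the models of [8].

## References

[1] B. Ådlandsvik, *Varieties with an extremal number of degenerate higher secant varieties*, J. Reine Angew. Math., 392 (1988), pp. 16–26.

[2] J. Alexander and A. Hirschowitz, *Polynomial interpolation in several variables*, J. Algebraic Geom., 4 (1995), pp. 201–222.

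[3] J. Alexander and A. Hirschowitz, *An asymptotic vanishing theorem for generic unions of multiple points*, Invent. Math., 140 (2000), pp. 303–325.

[4] A. T. Blomenhofer and A. Casarotti, *Nondefectivity of invariant secant varieties*, arXiv:2312.12335, 2023.

[5] A. T. Blomenhofer and A. Casarotti, *On defectivity of joins, reducible secants and Fröberg's conjecture*, arXiv:2509.10443, 2025.

[6] M. C. Brambilla and G. Ottaviani, *On partial polynomial interpolation*, Linear Algebra Appl., 435 (2011), pp. 1415–1445.

[7] D. Ferguson, *The question of uniqueness for G. D. Birkhoff interpolation problems*, J. Approx. Theory, 2 (1969), pp. 1–28.

[8] J. Larson, M. Menickelly, and E. Toler, *Birkhoff interpolation models for optimization with some available derivatives*, arXiv:2605.28503, 2026.

[9] R. A. Lorentz, *Multivariate Birkhoff Interpolation*, Lecture Notes in Math. 1516, Springer, 1992.

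[10] G. Nenashev, *A note on Fröberg's conjecture for forms of equal degrees*, C. R. Math. Acad. Sci. Paris, 355 (2017), pp. 272–276.

[11] R. Rado, *A theorem on independence relations*, Quart. J. Math. Oxford, 13 (1942), pp. 83–89.
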